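\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\Pr{\mbox{\rm\bf Pr}}
\def\strings{\{0,1\}^*}
\def\languages{\{0,1\}^{\infty}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\begin{trivlist}\item[]\hspace{\parindent}%
{\em Proof.}}{$\bullet$\end{trivlist}}
\newenvironment{proofof}[1]{\begin{trivlist}\item[]\hspace{\parindent}%
{\em #1}}{$\bullet$\end{trivlist}}

\title{Density and Complexity of the Bits Left by a\\
Kolmogorov-Loveland Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kautz proved that when a bounded Kolmogorov-Loveland rule selects an
infinite subsequence of a Martin-L\"of random sequence, the nonselected
bits are random relative to the selected ones. We bound from both sides
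how much of this survives for arbitrary Kolmogorov-Loveland rules, in
terms of the number of bits left. If the nonselected positions have lower
density $\rho>0$, the nonselected bits have positive effective dimension
relative to the selected bits, at least $2^{-(\log 1/\rho)^{1/2+o(1)}}$ as
$\rho\to0$. For every small $\rho$, some rule leaves lower density at least
$\rho$ and dimension at most $2^{-(\log 1/\rho)^{1/14}}$. Similarly, suppose
that at least $2^{(\log M)^\gamma}$ of the first $M$ bits are left, for all
large $M$. If $\gamma>1/2$, the first $n$ nonselected bits have relative
Kolmogorov complexity $n^{1-o(1)}$. If $\gamma=1/14$, their complexity can
be $O(\log n)$.
\end{abstract}

\section{Introduction}

When a random sequence is divided into two parts by someone who must
assign each bit before looking at it, we expect both parts to be random
and neither to say anything about the other. For the division into even
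and odd positions this is part of van Lambalgen's theorem \cite{vL}.
Kautz \cite{Kautz} considered divisions made by a Kolmogorov-Loveland
rule, which examines the bits of a sequence $A$ in an order of its own
choosing and announces beforehand whether each is selected. Write $Q^*$ for
the selected bits in order of selection, and $N$ for the other bits in their
natural order. Kautz showed that if $A$ is random and $N$ is infinite, then
$N$ is random relative to $Q^*$, provided that the rule is {\em bounded}.
This means that it selects exactly those examined positions which lie at
or beyond a threshold that never decreases and tends to infinity.

Some such hypothesis is needed. A rule may examine $A[1]$ without
selecting it, and then select $A[0]$ just in case $A[1]=0$; the first bit
of $N$ is then $0$ with probability $3/4$. The rule has paid for this bias
by giving up a bit. We are thus led to two questions. How much complexity
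must $N$ retain, relative to $Q^*$, if the rule leaves $n$ of the first $M$
bits? And how many bits can a rule leave while destroying nearly all of
their complexity?

Counting answers the first question only when more than half of the bits
are left. Any fixed word of length $n$ is a subsequence of nearly every
word of length $(2+\epsilon)n$, so a selector who could see $A$ in advance
could leave whatever word was wanted. (Much more delicate embeddings are
possible for such a clairvoyant selector; see \cite{GLR,BS}.) Below
density $1/2$, a lower bound has to use the fact that each bit is assigned
unseen.

Our first main result, Theorem \ref{lower}, is that for every $\gamma>1/2$,
every rule, and every Martin-L\"of random $A$ with $Q^*$ infinite,
\[
K^{Q^*}(N[0..n-1])\ \geq\ c_\gamma\, n\,2^{-(\log (M/n))^{\gamma}}-4\log M
\]
for all large $M$. So a remainder of positive density, however small, has
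positive dimension relative to $Q^*$. Even a rule that leaves only
$M^{\epsilon}$ of the first $M$ bits leaves complexity $n^{1-o(1)}$.
Our second result, Theorem \ref{upper}, shows that a loss of this form does
occur: the inequality is false for $\gamma<1/14$, and there is a rule with
$M\leq 2^{(\log n)^{14}}$ for which $N$ has logarithmic complexity whenever
$A$ is random. Thus polynomially many bits of $A$ are too few to produce
$n$ simple bits of $N$, and quasi-polynomially many are enough. We do not
determine the best exponent between $1/14$ and $1/2$.

The closest earlier result is Kautz's theorem itself. Merkle, Stephan,
Teutsch, Wang and Yang \cite{MSTWY} study subsequences read in natural
order along a recursively enumerable set, where the positions do not
depend on $A$. Work on Kolmogorov-Loveland randomness, such as
\cite{MMNRS} and its recent separation from Martin-L\"of randomness
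\cite{LM}, asks what nonmonotonic strategies can detect in $A$. We know of
no earlier bounds relating the density of the remainder of an unbounded
rule to its complexity.

\section{Preliminaries}

Logarithms are to base $2$. For $A\in\languages$, $A[i]$ is the $i$th bit,
starting from $0$, and $A[i..j]$ is the string of bits $i$ through $j$.
{\em Random\/} means Martin-L\"of random. We write $K^X$ for prefix
complexity relative to $X$, and
$\dim^X(N)=\liminf_n K^X(N[0..n-1])/n$ for effective dimension relative to
$X$. We use two standard facts; see \cite{DH}. A random sequence lies in
only finitely many members of a uniform sequence of $\Sigma^0_1$-classes
whose measures have finite sum (Solovay). And when a random sequence is cut
into blocks of a fixed length $M$, each string of that length has limiting
frequency $2^{-M}$.

Let $S_m$ be a sum of $m\geq1$ independent fair signs $\pm1$. Then
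\begin{equation}\label{walk}
\Pr(|S_m|>\sqrt{\Lambda m})\leq 2e^{-\Lambda/2},\qquad
\Pr(S_m=y)\leq m^{-1/2},
\end{equation}
and the mean of $|S_m|$ lies between $\sqrt m/2$ and $\sqrt m$. From any
starting point, a simple random walk leaves $(-2a,2a)$ in expected time at
most $4a^2$, for integer $a\geq1$. We also need the martingale forms of the
inequalities of Hoeffding and Bernstein. Suppose that, conditionally on the
past, each $d_i$ has mean $0$ and satisfies
$\Pr(|d_i|>v)\leq Ce^{-v^2/C}$ for all $v>0$. Then
\begin{equation}\label{bernstein}
\Pr(|d_1+\cdots+d_r|>u\sqrt r)\leq 2e^{-cu^2},
\end{equation}
where $c>0$ depends only on $C$. Under the weaker tail bound $Ce^{-v/C}$,
(\ref{bernstein}) still holds for $u\leq\sqrt r$.

Both main results rest on a finite game, in which we write bits as $\pm1$.

\begin{definition}\rm
A row of $M$ {\em cells\/} holds cards, face down, whose values are
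independent fair signs. A {\em strategy\/} turns cards over one at a time,
choosing each cell in the light of the values seen so far, and stops when
it wishes. Its {\em output\/} is the word formed by the turned cards, read
from left to right. For a word $T$, let $p(T,M)$ be the largest probability
with which a strategy can output $T$.
\end{definition}

Clearly $p(T,M)$ is nondecreasing in $M$. Suppose that before each card is
seen we decide whether to count it, and with which sign. The counted values
then form an initial segment of a sequence of independent fair signs. This
is how (\ref{walk}) will be applied.

\section{Probabilities of Prescribed Words}

In this section we show that no word is a likely output unless the number
of cells is very large.

\begin{theorem}\label{finite}
There is a recursive function $r(M,n)$ such that $p(T,M)\leq2^{-r(M,n)}$ for
every word $T$ of length $n$, $1\leq n\leq M$, and such that for each
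$\gamma>1/2$ there is a $c>0$ with
\[
r(M,n)\geq c\,n\,2^{-(\log(M/n))^\gamma}-1 .
\]
\end{theorem}

It is enough to treat words of one particular length, provided the bound is
strong enough to pay for locating such a word within a longer one.

\begin{lemma}\label{core}
There is a $D_0$ such that if $D\geq D_0$ is a power of $2$ and
$k=2^{\lceil\sqrt D\log^4D\rceil}$, then $p(T,2^D)\leq2^{-5D}$ for every word
$T$ of length $k$.
\end{lemma}

\begin{proofof}{Proof of Theorem \ref{finite}.}
Increase $D_0$ so that $k\leq2^{D/2}/8$ always. Let $D$ be the least power
of $2$ which is at least $D_0$ and at least $2\log(M/n)$, and put
$r=\lfloor n/k\rfloor$. This has the stated growth. We may assume $r\geq1$,
and then $M/r\leq2kM/n\leq2^D/4$.

Cut the first $rk$ letters of $T$ into $r$ words of length $k$. When the
output is $T$, the cells holding the last letters of these words determine
$r$ disjoint intervals, in each of which the turned cards spell the
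corresponding word. There are at most $\binom Mr\leq(eM/r)^r\leq2^{Dr}$
choices of intervals, and in each choice at least $3r/4$ of them have at
most $2^D$ cells.

Fix a choice. At any moment, assign to each interval the best probability
of completing its word, from its present state, in the game played on that
interval alone. Turning a card affects at most one of these numbers and
does not increase its expectation, so their product is a supermartingale.
The product starts at no more than $2^{-5D\cdot3r/4}$ and ends at $1$ if all
the words are spelled. Hence $p(T,M)\leq2^{Dr-15Dr/4}\leq2^{-r}$.
\end{proofof}

The idea of the proof of Lemma \ref{core} is to compare, at a given time,
the cards already turned with those still to come. The cards to come
cannot be spread very evenly among the old ones, for then $T$ would predict
their sums. It follows that there are many places near which almost no
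cards are to come. At such a place the old cards nearly determine their
own position in $T$. Between two such places, therefore, $T$ again predicts
the sum of the cards to come, so there are usually few of them. The
strategy is thus forced to build a long part of $T$ outward from one point,
and this requires a random walk to follow a prescribed path.

Fix $T$ and a strategy. We may assume that it always turns exactly $k$
cards, and from now on ``card'' means one of these. A play is
{\em winning\/} if its output is $T$. Asymptotic notation refers to
$D\to\infty$ and is uniform in everything else. A set of plays is
{\em negligible\/} if it has probability $O(2^{-6D})$; we must show that the
winning plays are negligible. Put
\[
\Lambda=20D,\qquad \delta=D^{-41},\qquad \Delta=k/D^4,\qquad
\ell=\lceil k^{0.99}\rceil .
\]
Note that $k\leq 2^D$ and that every fixed power of $D$ is $k^{o(1)}$.
For $0\leq a\leq k$, let $f(a)$ be the sum of the first $a$ letters of $T$.
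The {\em final rank\/} of a card is its place, from $1$ to $k$, in the
output. At time $t$, the first $t$ cards turned are {\em old\/} and the
others are {\em later}. The {\em old rank\/} of an old card is its place
from the left among the old cards.

\begin{claim}\label{regular}
Outside a negligible set, every winning play satisfies the following.
\begin{enumerate}
\item[(i)] If exactly $m$ cards are turned in an interval of cells during
an interval of time, their sum has absolute value at most
$\sqrt{\Lambda m}$.
\item[(ii)] $|f(a)-f(a')|\leq\sqrt{\Lambda|a-a'|}$ for all $a,a'$.
\item[(iii)] If the maximum and minimum of $f$ on $\{u,\ldots,u+m\}$ differ
by $a$, then $m\leq D^8a^2$.
\end{enumerate}
\end{claim}

\begin{proof}
For (i), apply (\ref{walk}) to the at most $2^{5D}$ choices of two intervals
and $m$. Part (ii) follows from (i).

For (iii), consider an interval $X$ of cells and an integer $a$ with
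$1\leq a\leq k$. A dyadic interval $Y$ of cells {\em fires\/} when the
running sum of the cards in $X\cap Y$ first reaches $\pm2a$. It is
{\em heavy\/} if $X\cap Y$ receives at least $b=a^2D^2$ cards. In any $8a^2$
steps a walk leaves $(-2a,2a)$ with probability at least $1/2$, so the
probability that $Y$ is heavy without firing is at most
$2^{-\lfloor D^2/8\rfloor}$. Next, for each of the lengths
$2,4,\ldots,2^D$, form the following signed sum. Count a card of $X$ if the
dyadic interval of that length containing it has already fired, and give it
the sign opposite to the one with which the interval fired. Outside a
negligible set, for all $X$ and $a$, every heavy interval fires, and each
signed sum is at most $\sqrt{\Lambda m'}$, where $m'$ is its number of terms.

Now take $u,m,a$ as in (iii), and let $X$ contain exactly the cards of
final ranks $u+1,\ldots,u+m$. We may assume $m\geq b \geq 1$. The maximal
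dyadic intervals which are not heavy partition the cells, and each is half
of a heavy interval. So there are at least $m/(2b)$ heavy intervals, and
at least $m/(2bD)$ of one length. The final sum in each $X\cap Y$ has
absolute value at most $a$, so every interval that fires contributes at
least $a$ to the signed sum. Thus $am/(2bD)\leq\sqrt{\Lambda m}$, which gives
$m\leq80D^7a^2$.
\end{proof}

Conditions (ii) and (iii) concern $T$ alone. If either fails we are done,
so we assume both. A winning play satisfying (i) is called {\em regular}.

At time $t$, a {\em segment of length $L$\/} consists of $L+1$ old cards of
consecutive old ranks. Its {\em load\/} is the number of later cards between
its ends, divided by $L$. The card of old rank $x$ is {\em tight\/} if
$x+\ell\leq t$ and, for $1\leq s\leq\ell$, the segment from old rank $x$ to
old rank $x+s$ has load at most $4\delta$. To find tight cards we combine
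three classical devices: the cosine martingale of a random walk, an
iteration on density as in Roth's theorem, and the rising sun lemma of
F.~Riesz.

\begin{claim}\label{tight}
Outside a negligible set, in every winning play and at every time, each
segment of length $\Delta$ contains at least $\ell$ tight cards.
\end{claim}

\begin{proof}
Let $\epsilon=1/(\sqrt D\log D)$, $w=D^2$ and $q=D^{43}$. A segment whose
length is a power of $2$ and at least $k^{0.995}$ can be cut into $2wq$
{\em blocks\/} of equal length, adjacent blocks sharing an end card. Call it
{\em even\/} if its load $\alpha$ is at least $\delta$ and every block has
load at least $(1-\epsilon)\alpha$. We first show that the winning plays
which have an even segment at some time are negligible.

{\bf Describing an even segment.} Let $b$ be the length of its blocks, and
let $\pi_0<\cdots<\pi_{2wq}$ be the final ranks of their end cards. Put
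\[
m=\alpha bq,\qquad \beta=b+\lceil(1-\epsilon)\alpha b\rceil,\qquad
E=\lceil\epsilon m\sqrt{\log D}\,\rceil .
\]
Since $\alpha\geq\delta$, and $\alpha b$ exceeds every fixed power of $D$,
\begin{equation}\label{sizes}
E=o(m/\sqrt D),\qquad q\beta\geq m/2,\qquad \beta\leq3m/D^2 .
\end{equation}
By evenness, the numbers $e_j=\pi_j-\pi_0-j\beta$ are nondecreasing, from $0$
to at most $2w\epsilon m$. The {\em sketch\/} of the segment consists of the
time $t$, the old rank of its first card, the numbers $b,\pi_0,\pi_{2wq}$,
and the numbers $s_i=\lfloor e_{2qi}/E\rfloor$ for $0\leq i\leq w$. It
determines $\alpha,m,\beta$ and $E$. The $s_i$ are nondecreasing and
$s_w\leq2w/\sqrt{\log D}$, so the number of possible sketches is at most
$k^5\binom{w+o(w)}{w}=2^{o(w)}$.

For $i<w$, the $i$th {\em window\/} consists of the $2q$ blocks between end
cards $2qi$ and $2q(i+1)$. Call it {\em steady\/} if $s_i=s_{i+1}$. At least
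$w/2$ windows are steady. Within a steady window the sketch determines
$\hat\pi_j=\pi_0+j\beta+s_iE$, and $0\leq\pi_j-\hat\pi_j<E$.

{\bf Predicting a sum.} Let window $i$ be steady, and let $j_0$ be $2qi$
or $2qi+q$. The two sets of integers
\[
U=\bigcup_{j_0\leq j<j_0+q}[\pi_j,\pi_j+\beta),\qquad
\hat U=[\hat\pi_{j_0},\hat\pi_{j_0}+q\beta)
\]
lie in $[0,k]$, have $q\beta$ elements each, and are contained in a common
interval of $q\beta+E$ integers. By Claim \ref{regular}(ii), the averages of
$f$ over them differ by at most $E\sqrt{2\Lambda/(q\beta)}$. The average over
$U$ differs from the average of the $q$ numbers $f(\pi_j)$ by at most
$\sqrt{\Lambda\beta}$. Both errors are $o(\sqrt m)$ by (\ref{sizes}). Therefore
the sketch determines, to within $o(\sqrt m)$, the number
\[
\frac1q\sum_{j=2qi}^{2qi+q-1}\bigl(f(\pi_{j+q})-f(\pi_j)\bigr).
\]
This is a weighted sum of card values. The contribution of the old cards is
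known at time $t$. A later card in the $j$th block of the window,
$0\leq j<2q$, has weight $\phi=\min(j+1,2q-1-j)/q$, and later cards outside
the window have weight $0$. Let $Z_i$ be the weighted sum of the later
cards. We have shown that $Z_i$ ends within $o(\sqrt m)$ of a number $z_i$
determined by the sketch and the first $t$ moves. The window receives at
most $2q(\beta-b)+E\leq3m$ later cards. At least $q$ of its blocks have weight
at least $1/2$, so the squares of the weights of these cards add up to at
least $m/5$.

{\bf Betting on the prediction.} Fix a sketch. In an arbitrary play, from
time $t$ on, define for each steady window
\[
\Psi_i=\frac{\cos\bigl((Z_i-z_i)/\sqrt m\bigr)}{\prod\cos(\phi/\sqrt m)} ,
\]
where $Z_i$ and the product are now taken over the later cards turned so far
in the window, ignoring any after the first $\lfloor3m\rfloor$. The weight of
a card is known before its value, and
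$\frac12(\cos(x+y)+\cos(x-y))=\cos x\cos y$, so $\Psi_i$ is a martingale. It
starts at no more than $1$. Since $e^{-y^2}\leq\cos y\leq e^{-y^2/2}$ for
$|y|\leq1$, we always have $|\Psi_i|\leq e^3<21$. If the play is winning and
has an even segment with this sketch, $\Psi_i$ ends at no less than
$(1-o(1))e^{1/10}>1.1$.

Each card affects at most one window. Hence $\prod_i(21+\Psi_i)/22$ is a
nonnegative martingale starting at no more than $1$, and the plays just
described have probability at most $(22/22.1)^{w/2}$. The sum over all
sketches is $2^{-\Omega(D^2)}$, which is negligible.

{\bf Finding tight cards.} Suppose there is no even segment. A segment of
length $\Delta$ has load at most $D^4$. As long as the load is at least
$\delta$, pass to a block whose load is less than $1-\epsilon$ times as
large. There can be only $O(\sqrt D\log^2D)$ such steps. Together they
divide the length by $2^{O(\sqrt D\log^3D)}=k^{o(1)}$, so it stays above
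$k^{0.995}$. We reach a segment of length $L\geq k^{0.995}$ and load less
than $\delta$.

Each card of this segment, apart from the last $\ell$, is either tight or
begins a subsegment of load greater than $4\delta$. Choosing these subsegments
greedily from the left, we cover the old ranks of the cards of the second
kind by disjoint intervals $[x,x+s)$ of total length at most $L/4$. So at
least $3L/4-\ell\geq\ell$ cards are tight.
\end{proof}

\begin{claim}\label{list}
The first $t$ moves determine, for each old card, a list of at most
$k^{0.02}$ numbers which contains its final rank whenever the play is regular
and the card is tight at time $t$.
\end{claim}

\begin{proof}
Let $h(x)$ be the sum of the $x$ leftmost old cards. For the card of old rank
$x\leq t-\ell$, list all $a$ with $0\leq a\leq k-\ell$ such that
\[
|f(a+s)-f(a)-h(x+s)+h(x)|\leq4\sqrt{\Lambda\delta s}\qquad(0\leq s\leq\ell).
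\]
The other cards get empty lists. If the card is tight and has final rank
$a$, then the card of old rank $x+s$ has final rank $a+s+z$, where
$z\leq4\delta s$ is the number of later cards between the two. In a regular
play, the sum of these later cards and the difference $f(a+s+z)-f(a+s)$ are
both at most $\sqrt{\Lambda z}$ in absolute value. So $a$ is listed.

Let $\nu=D^{10}$, and suppose that $a$ and $a+u$ are both listed, where
$1\leq u\leq\ell/\nu^2$. Put $d_i=f(a+(i+1)u)-f(a+iu)$ for $0\leq i<\nu^2$.
Taking $s=iu$ in the two conditions gives
\[
|d_i-d_0|\leq8\nu\sqrt{\Lambda\delta u}\leq\sqrt{\Lambda u}/\nu .
\]
By Claim \ref{regular}(ii), the average of the $d_i$ has absolute value at
most $\sqrt{\Lambda u}/\nu$. Hence $|d_i|\leq3\sqrt{\Lambda u}/\nu$ for all $i$,
and $f$ stays within $4\sqrt{\Lambda u}$ of $f(a)$ on $[a,a+\nu u]$.
Claim \ref{regular}(iii) now gives $\nu u\leq64D^8\Lambda u$, which is false for
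large $D$. So the list has at most $k\nu^2/\ell+1\leq k^{0.02}$ members.
\end{proof}

\begin{proofof}{Proof of Lemma \ref{core}.}
We first reduce the number of tight cards that have to be considered.
Choose $\lceil k^{0.02}\rceil$ move numbers independently and uniformly from
$\{1,\ldots,k\}$, and call the cards turned at these moves {\em marked}. In a
fixed play, a given set of $\ell$ cards contains no marked card with
probability at most $e^{-k^{0.01}}$. There are at most $k^2$ pairs of a time
and a segment of length $\Delta$. By Claim \ref{tight} and averaging, we can
fix the marked moves so that, outside a negligible set of winning plays,
every segment of length $\Delta$, at every time, contains a marked tight card.
Call such a card an {\em anchor\/} for that time.

A {\em hole\/} consists of a time $t$ which is a multiple of $\Delta$ and two
anchors for time $t$ having at least $\Delta$ later cards between them. Its
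{\em span\/} is the interval of cells strictly between the anchors. We show
that the regular plays having $D$ holes with disjoint spans are negligible.

Describe a hole by its time, the move numbers of its anchors, and the places
of their final ranks in the lists of Claim \ref{list}. There are at most
$k^{0.1}$ descriptions. At time $t$, a description determines a span and
predicts both the number $z$ of later cards in it and, by way of $f$, their
sum $y$. Fix $D$ descriptions, in order of time, and associate a process with
each. Before its time the process equals $\Delta^{-1/2}$. At its time it drops
to $0$ for good if the description is meaningless, or $z<\Delta$, or the span
meets that of a preceding description. Otherwise, from then on, it equals the
probability that $z-z'$ fair signs have sum $y-y'$. Here $z'$ and $y'$ are the
number and sum of the later cards turned so far in the span, and the process
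is frozen once $z'=z$.

By (\ref{walk}), no process increases when its time arrives. After that each
is a martingale, and each card changes at most one of them. So the product is
a supermartingale. It starts at $\Delta^{-D/2}$, and it ends at $1$ if the
descriptions are those of holes with disjoint spans. The probability in
question is therefore at most $(k^{0.1}\Delta^{-1/2})^D$, which is negligible.

Consider a regular play outside the negligible sets found so far. A finite
family of intervals with no $D$ disjoint members can be pierced by $D-1$
points. Removing such cells, we find an interval $X$ which receives at least
$k/D-1$ cards and does not contain both anchors of any hole. Let $t_0$ be the
first multiple of $\Delta$ at which $X$ has at least $3\Delta$ old cards; it then
has fewer than $4\Delta$. Let $c_0$ be a middle one of these, and $a$ its final
rank. The part $Y$ of $X$ on one side of $c_0$ eventually receives at least
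$k/(3D)$ cards. We suppose that this is the right side; the other case is the
same with $T$ read backward from $c_0$. Let $W(m)$ be the sum of the first $m$
cards turned in $Y$, in order of time.

Let $t\geq t_0$ be a multiple of $\Delta$, and let $m$ be the number of old cards
in $Y$ at time $t$. There is an anchor in $X$ to the left of $c_0$, and another,
of final rank $a'$ say, among the rightmost $\Delta+1$ old cards of $Y$. Fewer
than $\Delta$ later cards lie between them. Hence $|a'-(a+m)|\leq\Delta$, and by
regularity $f(a')-f(a)$ is within $2\sqrt{\Lambda\Delta}$ of $W(m)$. So
$f(a+m)-f(a)$ is within $3\sqrt{\Lambda\Delta}$ of $W(m)$. Every integer in
$[0,k/(3D)]$ is within $4\Delta$ of such an $m$, and so by regularity again
\begin{equation}\label{track}
|W(m)-f(a+m)+f(a)|\leq7\sqrt{\Lambda\Delta}\qquad(0\leq m\leq k/(3D)).
\end{equation}

For fixed $Y$ and $a$, the process $W$ is an initial part of a simple random
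walk. The range in (\ref{track}) contains $\Omega(D^2)$ disjoint stretches of
$10^4\Lambda\Delta$ steps. Over each, the increment of $W$ must lie within
$14\sqrt{\Lambda\Delta}$ of a prescribed value, which by (\ref{walk}) has
probability less than $1/2$. Thus (\ref{track}) has probability
$2^{-\Omega(D^2)}$. There are only $2^{O(D)}$ choices of $Y$, $a$ and the side, so
the remaining winning plays are negligible as well.
\end{proofof}

\section{Density and place selections}

\begin{definition}\rm
A {\em Kolmogorov-Loveland place selection\/} is a pair of partial recursive
functions $F:\strings\to\mathbb N$ and $G:\strings\to\{0,1\}$. Having seen the
bits $\xi$ of $A$, it next examines position $F(\xi)$, which must be new, and
{\em selects\/} that position if $G(\xi)=1$. The selected bits in order of
selection form $Q^*$. The bits at all positions never selected, from left to
right, form $N$. We let $n(M)$ be the number of these positions below $M$.
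\end{definition}

Cards turned in the game correspond to bits which are {\em not\/} selected.
With this translation, Theorem \ref{finite} gives the lower bound.

\begin{theorem}\label{lower}
For every $\gamma>1/2$ there is a $c>0$ with the following property. If a
Kolmogorov-Loveland place selection selects an infinite sequence $Q^*$ from a
random sequence $A$, then for all sufficiently large $M$ with $n=n(M)\geq1$,
\[
K^{Q^*}(N[0..n-1])\geq c\,n\,2^{-(\log(M/n))^\gamma}-4\log M .
\]
\end{theorem}

\begin{proof}
Given $1\leq n\leq M$, modify the rule so that it halts rather than select more
than $M-n$ positions below $M$. Let ${\cal U}_{M,n}$ be the class of sequences on
which the modified rule reaches a stage where exactly $M-n$ positions below $M$
have been selected, and where some program of length at most $r(M,n)-3\log M$,
consulting as its oracle only the bits selected so far, prints the other $n$
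bits below $M$ in their natural order. These are uniformly
$\Sigma^0_1$-classes.

Take independent uniformly distributed sequences $Q$ and $Y$. Run the modified
rule, giving the $i$th selected position the value $Q[i]$ and every other
position $z$ the value $Y[z]$. Each selection is decided before the value is
seen, so the resulting sequence is uniformly distributed. Now fix $Q$ and all
$Y[z]$ with $z\geq M$. What remains is a strategy on the cards $Y[0..M-1]$: turn
those which the rule examines without selecting, and once $M-n$ have been
selected, turn all other nonselected cards. (If that stage never comes, the
strategy stops after its last turn; it need not be recursive.) Each program has
at most one output with oracle $Q$. By Theorem \ref{finite},
$\Pr({\cal U}_{M,n})\leq2M^{-3}$.

These bounds have finite sum, so $A$ lies in only finitely many of the classes.
For $n=n(M)$, the modification has no effect on the run on $A$. Hence
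$K^{Q^*}(N[0..n-1])>r(M,n)-3\log M$ for all large $M$.
\end{proof}

In particular, if $\liminf n(M)/M\geq\rho>0$, then
\[
\dim^{Q^*}(N)\geq c\,2^{-(\log1/\rho)^\gamma}>0 .
\]
If we assume only that $n(M)\geq2^{(\log M)^\gamma}$ for all large $M$, with
$\gamma>1/2$, then the theorem, applied with a slightly smaller exponent, gives
$K^{Q^*}(N[0..n-1])\geq n^{1-o(1)}$. The next result shows how far these
conclusions can be improved, even without the oracle.

\begin{theorem}\label{upper}
\begin{enumerate}
\item[(i)] For every sufficiently small $\rho>0$ there is a total
Kolmogorov-Loveland place selection such that, for every random $A$, $Q^*$ is
infinite, $n(M)\geq\rho M$ for all large $M$, and
\[
\limsup_n K(N[0..n-1])/n\leq2^{-(\log1/\rho)^{1/14}} .
\]
\item[(ii)] There is a total Kolmogorov-Loveland place selection such that,
for every random $A$, $Q^*$ is infinite, $n(M)\geq2^{(\log M)^{1/14}}$ for all
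large $M$, and $K(N[0..n-1])=O(\log n)$.
\end{enumerate}
\end{theorem}

Again we isolate a finite statement. Asymptotic notation involving $J$ has
absolute constants.

\begin{lemma}\label{strategy}
From a sufficiently large odd $J$ one can compute a word $T_J$ and a strategy
on at most $2^{3J^{14}}$ cells with the following properties. It always turns at
least $J^{13J}$ and at most $2^{O(J\log J)}$ cards, and leaves some card
unturned. Except with probability $2^{-\Omega(J^2)}$, its output is an initial
segment of $T_J$.
\end{lemma}

\begin{proofof}{Proof of Theorem \ref{upper}.}
Divide the positions into consecutive blocks. In each block play a strategy
from Lemma \ref{strategy}, examining the turned cards without selecting them,
and then select the rest of the block. Then $Q^*$ is infinite and $N$ is the
concatenation of the outputs. Say that a block {\em fails\/} if its output is
not an initial segment of $T_J$. The output of any other block is determined by
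$J$ and its length, which takes $O(J\log J)$ bits.

For (i), use in every block the largest odd $J$ with $2^{3J^{14}}\leq1/\rho$.
The density condition is clear. On a random $A$ the failing blocks have limiting
frequency $2^{-\Omega(J^2)}$, and each output can be written in full with
$2^{O(J\log J)}$ bits. So the upper limit in (i) is at most
$O(J\log J)/J^{13J}\leq2^{-2J}$, and $2J\geq(\log1/\rho)^{1/14}$.

For (ii), use $J_i=2^i+1$ in block $i$, starting from a large $i$. By Solovay's
theorem only finitely many blocks fail. If $N[n-1]$ comes from block $i$, then
$N[0..n-1]$ is determined by $n$, a fixed finite amount of information, and the
lengths of the earlier outputs. These lengths take
$O(J_{i-1}\log J_{i-1})=O(\log n)$ bits. If $M$ lies in block $i$, then
$\log M=O(J_{i-1}^{14})$, while $\log n(M)\geq J_{i-1}\log J_{i-1}$.
\end{proofof}

It remains to prove Lemma \ref{strategy}, and we begin with an informal
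account. A player cannot choose the value of a card, but can sort cards as they
appear, by always turning the next one between the positive and the negative
ones. Groups of cards can be sorted in the same way by the signs of their sums.
The player can also obtain a group of a desired sign by repeated trials, each to
the left of the last, leaving the groups of the wrong sign waiting on the right
until they are wanted. Each trial halves the free space, so only
polylogarithmically many groups may wait, whereas the imbalance among $n$ cards
is of order $\sqrt n$. We therefore use groups of many sizes, with a short
waiting list for each size. The signs requested at one level correct the
imbalance that accumulates below it. The partial sums of $T_J$ follow a
superposition of triangular waves, one for each level, and each wave forces its
list to empty once in every period.

\begin{proofof}{Proof of Lemma \ref{strategy}.}
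Let
\[
\mu=J^{12},\qquad B=J^{13},\qquad R=B+9\mu ,
\]
so that $B$ is odd and $R$ is even. Let $\kappa_j$ be the mean of $|S_{B^j}|$, a
rational number. Since $(R/B)^{J+1}=O(1)$, for $j\leq J+1$ we have
\begin{equation}\label{kappa}
\tfrac12B^{j/2}\leq\kappa_j\leq B^{j/2},\qquad R^{j/2}=O(\kappa_j).
\end{equation}

{\bf Slots and pieces.} A {\em $0$-slot\/} is a cell, and a {\em $(j+1)$-slot\/}
is a row of $2^{2R}$ $j$-slots. The game is played in one $(J+1)$-slot, which has
$2^{2R(J+1)}\leq2^{3J^{14}}$ cells. Whenever we need a new $j$-slot in a given gap
between the used slots of a $(j+1)$-slot, or at one of its ends, we take a middle
slot of that gap. The first $2R$ such demands within a $(j+1)$-slot can always be
met.

To {\em create a $0$-piece\/} is to turn a card. To create a {\em $(j+1)$-piece\/}
in an unused $(j+1)$-slot, create $B$ $j$-pieces there, its {\em children}, placing
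each to the right of the earlier positive children and to the left of the earlier
negative ones. Here the {\em weight\/} of a $j$-piece is the sum of the $B^j$ cards
turned in creating it, and its sign is the sign of this odd number.

{\bf Waves.} For $0\leq j\leq J$, let $z_j$ be the piecewise linear function with
value $0$ at $0$, value $(B/2+\mu)\kappa_j$ at the odd multiples of $R^{j+1}/2$, and
value $-\mu\kappa_j$ at the positive multiples of $R^{j+1}$. Let
$g_j=z_j+\cdots+z_J$ and $g_{J+1}=0$. Over an interval of length at most $R^j$,
$z_j$ changes by at most $\kappa_j(J+4)/(J+9)$, and for $i>j$, $z_i$ changes by at
most $\kappa_iR^{j-i}\leq2\kappa_jB^{(j-i)/2}$. Hence
\begin{equation}\label{slope}
|g_j(t)-g_j(t')|\leq(1-1/J)\kappa_j\quad\mbox{whenever }|t-t'|\leq R^j .
\end{equation}

{\bf Construction of the strategy.} We keep lists $L_0,\ldots,L_J$, initially
empty, where $L_j$ consists of $j$-pieces. From time to time a piece is
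{\em delivered}. When a $(j+1)$-piece is delivered, its children are appended to
$L_j$ in left to right order. A piece created directly for a list, rather than as
a child, is called {\em fresh}. The {\em value\/} of a $j$-piece is its weight,
except that a fresh piece which has not yet been delivered has value
$\pm\kappa_j$, according to its sign. Let $X_j(t)$ be the total weight of the
delivered $j$-pieces, and $V_j(t)$ the total value of all fresh $j$-pieces,
delivered or not, at the beginning of stage $t$. Put
\[
E_j(t)=X_j(t)+\sum_{i<j}V_i(t)-g_j(t)\qquad(0\leq j\leq J+1).
\]

The stages are $t=0,\ldots,R^{J+1}-1$, and the argument $t=R^{J+1}$ refers to the
end of the last stage. Stage $0$ begins by creating a single $(J+1)$-piece and
delivering it. At stage $t$, each level $j\leq J$ such that $R^j$ divides $t$ takes
a {\em step}, the higher levels first. A step has three parts.
\begin{enumerate}
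\item Request the sign $+$ if $E_j(t)\leq0$, and the sign $-$ otherwise.
\item While $L_j$ is empty or its first member does not have the requested sign,
create a fresh $j$-piece and put it at the front of $L_j$. Place it in the gap just
to the left of the former first member or, if $L_j$ was empty, in the gap just to
the right of the last delivered $j$-piece. In either case use the same
$(j+1)$-slot as that neighbor.
\item Remove the first member of $L_j$ and deliver it.
\end{enumerate}
The strategy stops after the first stage which leaves all lists empty. It gives up
if a demand for a slot cannot be met, if it is about to turn more than $R^{J+1}$
cards, or if the stages run out. So it always turns between $B^{J+1}$ and $R^{J+1}$
cards.

By downward induction on $j$, the delivered $j$-pieces in order of delivery,
followed by the members of $L_j$, stand in left to right order, and they are
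exactly the $j$-pieces in the slots of the delivered $(j+1)$-pieces. When all lists
are empty, every turned card has therefore been delivered, and the output is the
sequence of requests made at level $0$. But $E_0=X_0-g_0$, and $0$-pieces have
weight $\pm1$, so these requests do not depend on the cards at all. Let $T_J$ be the
sequence of all $R^{J+1}$ of them.

We must show that the strategy is unlikely to give up. For this we imagine it run
through all the stages, without stopping and with unlimited room in every gap. The
actual play is distributed as an initial part of this run. The estimates we need
are collected in the following claim, whose proof comes last.

\begin{claim}\label{errors}
Except with probability $2^{-\Omega(J^2)}$, the following hold for $0\leq j\leq J$.
\begin{enumerate}
\item[(i)] $|E_{j+1}(t)|+|E_j(t)|<\mu\kappa_j/2$ for every multiple $t\leq R^{J+1}$
of $R^{j+1}/2$.
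\item[(ii)] The negative children of each delivered $(j+1)$-piece have total weight
greater than $-(B+\mu)\kappa_j/2$.
\end{enumerate}
\end{claim}

Assume (i) and (ii). A {\em period\/} of level $j$ consists of $R^{j+1}$ stages
beginning at a multiple of $R^{j+1}$. It contains $R$ steps of level $j$, and one
$(j+1)$-piece is delivered in it, just before the first of these steps.

\begin{claim}\label{empty}
In every period of level $j$, some step leaves $L_j$ empty.
\end{claim}

\begin{proofof}{Proof of Claim \ref{empty}.}
The total value of $L_j$ at the beginning of stage $t$ is
\[
X_{j+1}(t)+V_j(t)-X_j(t)=E_{j+1}(t)-E_j(t)-z_j(t).
\]
By Claim \ref{errors}(i), it is less than $-(B+\mu)\kappa_j/2$ at the middle of each
period, and positive at the end.

Suppose that $L_j$ has no negative member when a period begins, as is the case for
the first period. After the new children are appended, it consists of positive
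pieces followed by the negative children. As long as it begins with a positive
piece, the net effect of a step is to add or remove positive pieces at the front. By
Claim \ref{errors}(ii) this cannot bring the value below $-(B+\mu)\kappa_j/2$, so the
positive pieces run out by the middle of the period. From then until the end of the
period, the list at any one time between steps has members of only one sign, and this
sign can change only after a step which leaves the list empty. The sign is negative
at the middle and positive at the end. So the list is emptied in between, and the
next period again begins with no negative member.
\end{proofof}

Choose a stage at which $L_J$ is emptied. It stays empty throughout the period of level
$J-1$ which begins at that stage. Choose a stage in this period at which $L_{J-1}$ is
emptied, and continue downward. We arrive at a stage which leaves all lists empty. At
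the first such stage every piece created has been delivered, so at most $R^{J+1}$ cards
have been turned.

There has also been enough room. Consider the slot of a $(j+1)$-piece delivered at the
start of some period of level $j$. Once $L_j$ has been emptied in the following period,
the last delivered $j$-piece lies in a later slot, and nothing more is placed in this
one. So all the $j$-pieces placed in it before the strategy stops are delivered within
two periods, and there are at most $2R$ of them. The strategy therefore does not give up.

\begin{proofof}{Proof of Claim \ref{errors}.}
We first show that, except with probability $2^{-\Omega(J^2)}$, the following hold for
all $j\leq J$ and $r\geq1$.
\begin{enumerate}
\item[(a)] In every $(j+1)$-piece created, any $r$ adjacent children have total absolute
weight within $J\sqrt r\,\kappa_j$ of $r\kappa_j$. The $(J+1)$-piece has absolute weight
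at most $J\kappa_{J+1}$.
\item[(b)] Any $r$ fresh $j$-pieces which are consecutive among the fresh ones in order
of delivery have total absolute weight within $J\sqrt r\,\kappa_j$ of $r\kappa_j$.
\item[(c)] Over any $r\geq R/2$ consecutive steps of level $j$, $V_j$ changes by at most
$J\sqrt r\,\kappa_j$.
\end{enumerate}
The weight of a new $j$-piece is distributed as $S_{B^j}$, and its sign and absolute value
are independent. The order of the children of a piece depends only on their signs. So
their absolute weights, from left to right, are independent copies of $|S_{B^j}|$. Between
the creation and the delivery of a fresh piece, the construction consults nothing about it
but its sign. So we may regard its absolute weight as drawn at delivery, and the absolute
weights in (b) are also independent copies of $|S_{B^j}|$.

For the same reason, the change of $V_j$ in a step has conditional mean $0$. If a waiting
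child is delivered, the change is $0$. If a waiting fresh piece is delivered, it is
distributed as $\pm(|S_{B^j}|-\kappa_j)$. If pieces are created, it is distributed as
$\pm(|S_{B^j}|-H\kappa_j)$, where the number $H$ of unsuccessful trials has
$\Pr(H=h)=2^{-h-1}$ and mean $1$.

After division by $\kappa_j$, the centered absolute weights have Gaussian tail bounds and
the changes of $V_j$ have exponential ones, with absolute constants. Since $R/2\geq J^2$,
(\ref{bernstein}) shows that each instance of (a)--(c) fails with probability
$2^{-\Omega(J^2)}$. In (a) this holds conditionally on everything preceding the creation of
the piece. The number of steps and the expected number of pieces created are
$2^{O(J\log J)}$, so a union bound applies.

Now assume (a)--(c). Children are delivered in the order in which they were appended, so the
children among $r\leq B$ consecutive deliveries come from at most two parents. Thus any
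$r\leq B$ consecutively delivered $j$-pieces have total absolute weight
\begin{equation}\label{supply}
r\kappa_j+O(J\sqrt r\,\kappa_j).
\end{equation}
In particular every delivered $j$-piece has absolute weight $O(J\kappa_j)$, and by (a) this
is so for $j=J+1$ too. The negative children of a delivered $(j+1)$-piece have total weight
equal to half the difference between its weight and the total absolute weight of its
children. This is $-B\kappa_j/2+O(J\sqrt B\kappa_j)$, which proves (ii).

Between two multiples of $R^j/2$ which are $rR^j$ apart, where $r\geq1/2$, level $i<j$ takes
$rR^{j-i}\geq R/2$ steps. By (c) and (\ref{kappa}), $V_i$ changes by at most $J\sqrt{rR^j}$,
so $\sum_{i<j}V_i$ changes by $O(J^2\sqrt r\,\kappa_j)$. Together with (\ref{slope}) and
(\ref{supply}), this has two consequences. First, in the $R^j$ stages starting at a multiple
of $R^j$, or the first half of them if $j\geq1$, the net change of $E_j$ is $O(J^2\kappa_j)$;
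this includes the case $j=J+1$. Second, over $r\leq B$ consecutive steps of level $j\leq J$
which all request $+$, the change of $E_j$ is at least
\begin{equation}\label{drift}
\bigl(r/J-O(J^2\sqrt r)\bigr)\kappa_j .
\end{equation}

Since $E_j(0)=0$, a maximal run of requests for $+$ begins with $E_j\geq-O(J^2\kappa_j)$. For
$r=B$ the quantity (\ref{drift}) is $(1-o(1))J^{12}\kappa_j$, which would make $E_j$ positive,
so the run has at most $B$ steps. For every $r$ it is at least $-O(J^5\kappa_j)$. Runs of
requests for $-$ are symmetric. Hence $|E_j(t)|=O(J^5\kappa_j)$ at all multiples of $R^j$, and
for $1\leq j\leq J+1$ at all multiples of $R^j/2$. Finally,
\[
J^5(\kappa_{j+1}+\kappa_j)=O(J^5\sqrt B\,\kappa_j)=O(J^{11.5}\kappa_j)=o(\mu\kappa_j),
\]
which proves (i).
\end{proofof}

This establishes Lemma \ref{strategy}, and with it Theorem \ref{upper}.
\end{proofof}

\end{document}
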